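# Optimal Storage for Fast Flexible LSQR in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ iterations on an $m\times n$ problem, the Fast Flexible LSQR method (FaFLSQR) of Mikušová and Hnětynková holds two sets of $k$ vectors. We determine how much of this storage is necessary. We consider all deterministic exact-arithmetic implementations that access the matrix through products, receive a new diagonal preconditioner in each iteration, and return the iterate and the next vector to be preconditioned. Up to $O(k\sqrt{kn}+m+n)$, the least storage is $k(n+\min(m,n))$ numbers with two or three products per iteration, and $kn$ with four or more. Thus FaFLSQR is optimal to this order when $m\le n$. For symmetric matrices and three products, the least storage is $\frac32kn$. We also treat the usual sparsity weights, which are computed from the previous iterate. For these, one set and two products suffice. For $m\ge n\ge4k^2$, however, every implementation with $p$ products per iteration needs $\Omega(kn/p)-O(n)$ numbers in the worst case.

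## 1. Introduction

Consider a discretized linear inverse problem

$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$

where $A$ is large and is available only through products with $A$ and $A^T$. LSQR [12] treats such problems with two products per iteration and a fixed number of vectors. Prior information such as sparsity can be imposed by changing the preconditioner at each step. The known methods that do so have a storage requirement that grows with the iteration count, unless their recurrences are truncated or restarted.

Flexible LSQR of Chung and Gazzola [6] keeps three growing sets of vectors. Mikušová and Hnětynková [11] shortened one of its two long recurrences. Their method, FaFLSQR, keeps two sets, and they proved that its iterates are those of flexible CGLS [9]. We ask whether these iterates can be obtained with fewer stored vectors.

The Faber–Manteuffel theorem [8] does not answer this question, since it concerns linear recurrences of a prescribed form for a fixed matrix. Lower bounds for general matrix-vector algorithms [4, 7] count products but not storage. The memory bounds of [14] concern streams of random equations. On the algorithmic side, sketched flexible LSQR [5] shortens the recurrences, but it changes the iterates and still stores the solution basis. Variants of flexible CG with one and with two stored sets are listed in [13]. We know of no published storage lower bound for arbitrary implementations of these methods.

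*Key contribution:* We find the least storage that reproduces FaFLSQR deterministically in exact arithmetic. In our model, a diagonal preconditioner arrives in each iteration, and the iteration returns the iterate and the next vector to be preconditioned. With $\mu=\min(m,n)$, the least storage after $k\le\mu-2$ iterations is as follows, up to $O(k\sqrt{kn}+m+n)$.

| Products per iteration | 2 | 3 | 4 or more |
|---|---|---|---|
| General $A$ | $k(n+\mu)$ | $k(n+\mu)$ | $kn$ |
| Symmetric $A$ | between $\frac32kn$ and $2kn$ | $\frac32kn$ | $kn$ |

The error term is of lower order when $m$ and $n$ are comparable and $1\ll k\ll n$. The lower bounds allow nonlinear encodings of the stored data, and they hold on every open set of inputs. For the sparsity weights used in [11], we show that one set suffices with two products. We also show that no implementation for these weights can bound both the number of vectors and the number of products per iteration.

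The proofs measure stored information by dimension, an idea going back to Abelson [1]. They also adapt the compression arguments of cryptography [2, 10], in which correctly predicted oracle answers shorten the description of the oracle.

Section 2 describes the iterates and the computational model. Section 3 proves the bounds in the table, and section 4 treats the sparsity weights. Section 5 concludes. Three auxiliary lemmas are proved in the appendix. All constants in $O(\cdot)$ are absolute.

## 2. FaFLSQR and its implementations

### 2.1. The iterates

Put $H=A^TA$ and $x_0=0$. Write the inverse preconditioners as $W_j=\operatorname{diag}(w_j)$, with positive weight vectors $w_j$. By [11, Theorem 3], the FaFLSQR iterates are given by

$$s_{j-1}=A^T(b-Ax_{j-1}),\qquad z_j=W_js_{j-1},\qquad x_j=\arg\min_{x\in\mathcal Z_j}\|b-Ax\|,\tag{1}$$

where $\mathcal Z_j$ is the range of $Z_j=[z_1,\dots,z_j]$. The vector that FaFLSQR preconditions in step $j+1$ is a nonzero multiple of $s_j$.

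The residual $b-Ax_j$ is orthogonal to $A\mathcal Z_j$, and its inner product with $Az_{j+1}$ is $s_j^TW_{j+1}s_j$. Hence $AZ_k$ has full column rank if $s_0,\dots,s_{k-1}\ne0$. The iteration stops when $s_j=0$.

For $Z=Z_k$ and $z=z_{k+1}$, define

$$\Pi=I-Z(Z^THZ)^{-1}Z^TH,\qquad T=H\Pi.$$

These matrices depend only on $A$ and $\mathcal Z_k$. One step of (1) is

$$x_{k+1}=x_k+\gamma\Pi z,\qquad s_{k+1}=s_k-\gamma Tz,\qquad\gamma=\frac{s_k^Tz}{z^TTz}>0.\tag{2}$$

Since $Z^THZ$ is positive definite,

$$\psi^TT\psi=\|A\psi\|^2\quad\Longleftrightarrow\quad\psi\perp\operatorname{range}(HZ).\tag{3}$$

### 2.2. Computational model

An *implementation* is a deterministic terminating program that uses real constants, exact arithmetic, square roots and comparisons. It may depend on $m,n,k$, and it can always read $b$. Its only access to $A$ is to multiply a computed vector by $A$ or $A^T$. Each such multiplication is one *product*.

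Iteration $j$ receives $w_j$ and returns $x_j$ and a nonzero multiple of $s_j$. All data passed from iteration $k$ to iteration $k+1$ form a list $\sigma$ of at most $S$ real numbers. We call $S$ the *storage*. Earlier weights and outputs are accessible only through $\sigma$. Arithmetic and work space within an iteration are free.

**Remark.** A black-box preconditioner forces the program to form a multiple of $s_j$. Suppose that each $W_j$ is an arbitrary symmetric positive definite operator that may be applied once, and that $x_j$ must be returned before $W_{j+1}$ is applied. Let $j<n-1$, and suppose that $W_j$ is applied to a vector $y$ that is not a nonzero multiple of $s_{j-1}$. Choose $a\perp y$ with $a^Ts_{j-1}\ne0$ and $a\notin\mathcal Z_j$. Then $W_j+aa^T$ gives the same answer but a different space $\mathcal Z_j=\mathcal Z_{j-1}+\operatorname{span}\{x_j\}$. The program therefore fails on one of the two inputs.

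### 2.3. Counting dimensions

All sets whose dimension we take are semialgebraic. We use the following facts [3, Sections 2.8 and 9.3].

- Semialgebraic maps do not increase dimension, and a finite union has the largest dimension of its members. A set of full dimension has interior points.
- For a semialgebraic map on a nonempty set $\mathcal X$, there are an integer $d$ and a subset of the image of dimension $\dim\mathcal X-d$ over which all fibers have dimension $d$. In particular, a map into $\mathbb R^c$ has a fiber of dimension at least $\dim\mathcal X-c$.

A program has countably many execution paths, and the inputs following a given path form a semialgebraic set. Every nonempty open set of inputs thus contains a smaller one on which the path is constant. After shrinking again, each square root has an argument that is positive throughout or zero throughout. In the second case we replace it by zero. We may therefore assume that the implementation is a straight-line program with smooth operations.

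In the *general case*, matrices range over $\mathbb R^{m\times n}$. In the *symmetric case*, $m=n$ and they range over the symmetric matrices; every product then counts as a product with the matrix itself. In either case, $D$ denotes the dimension of the matrix space. The *transcript* of a program is the list of vectors it multiplies, together with the results.

**Lemma 1.** Let a straight-line program, whose only input is a matrix $B\in\mathbb R^{m\times n}$, make at most $\nu$ products.

(i) The matrices with a given transcript form an affine space $L$. If the program is defined on a nonempty set $\mathcal F$ with $\dim\mathcal F\ge D-c$, then $\dim(\mathcal F\cap L)\ge\dim L-c$ for some transcript that occurs on $\mathcal F$.

(ii) Suppose that the first products are $B^Ty_1,\dots,B^Ty_r$, with fixed independent vectors $y_i$. Fix vectors $c_1,\dots,c_r$ with span $\mathcal C$, and a subspace $\mathcal U\subset\mathbb R^m$. Consider the matrices $B$ such that $B^Ty_i=c_i$ for all $i$ and the results of the products with $B$ span a space containing $\mathcal U$. They form a set of dimension at most

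$$D-rn-\tau m+3\nu^2.$$

Here $\tau=\dim\mathcal U$ in the general case, and $\tau=\dim(\mathcal U+\mathcal C)-\dim\mathcal C$ in the symmetric case.

**Lemma 2.** Let $k\le\mu-2$. In both cases, all entries of $s_0,\dots,s_{k+1}$ are nonzero on an open dense set of inputs.

Both proofs are in the appendix.

## 3. Optimal storage

### 3.1. Implementations with reduced storage

Parts (a) and (b) below are standard rearrangements of flexible CG; compare [9, 13]. Part (c) stores sums of vectors taken from the two sets.

**Proposition 1.** Apart from $O(n+k^2)$ numbers, the following storage suffices:

(a) $k(n+\mu)$, with two products per iteration;

(b) $kn$, with four products per iteration;

(c) $\frac32kn$, with three products per iteration, if $A$ is symmetric.

*Proof.* In each case keep $x_k$, $s_k$ and $\Gamma=Z^THZ$. The first product is $u=Az$. By (2), it is enough to find $c=\Gamma^{-1}Z^THz$, $\Pi z=z-Zc$ and $Tz$. The matrix $\Gamma$ is then extended using $Z^THz$ and $\|u\|^2$.

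(a) If $m\le n$, keep $Z$ and $AZ$. Then $Z^THz=(AZ)^Tu$ and $Tz=A^T(u-AZc)$. If $m>n$, keep $Z$ and $HZ$, compute $Hz=A^Tu$, and use $Tz=Hz-HZc$.

(b) Keep only $Z$. Compute $Hz=A^Tu$, then $c$ and $\Pi z$, and finally $Tz=A^T(A\Pi z)$.

(c) For each pair $z_{2i-1},z_{2i}$, keep the three vectors

$$z_{2i-1},\qquad f_i=z_{2i}+Az_{2i-1},\qquad y_i=Az_{2i}.$$

For an unpaired last vector $z_k$, keep $z_k$ and $Az_k$. Forming these vectors needs only the first product of each iteration. Since $H=A^2$,

$$z_{2i}=f_i-Az_{2i-1},\qquad Hz_{2i-1}=Af_i-y_i,\qquad Hz_{2i}=Ay_i.$$

Hence $Z=P+AP'$ and $HZ=Q+AQ'$, where each column of $P,P',Q,Q'$ is zero or, up to sign, a stored vector. Now

$$Z^THz=Q^Tz+Q'^Tu,\qquad\Pi z=z-Pc-A(P'c),\qquad Tz=A(u-Q'c)-Qc,$$

which takes two further products. ∎

### 3.2. Matching lower bounds

Put $\omega=k\sqrt{kn}+m+n$, and note that $k^2\le\omega$.

**Theorem 1.** Let $1\le k\le\mu-2$. Suppose that an implementation, as defined in section 2.2, is correct through iteration $k+1$ on a nonempty open set of inputs $(A,b,w_1,\dots,w_{k+1})$.

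(a) In both the general and the symmetric case, $S\ge kn-O(\omega)$, whatever the number of products.

(b) In the general case, if iteration $k+1$ makes at most three products, then $S\ge k(n+\mu)-O(\omega)$.

(c) In the symmetric case, if iteration $k+1$ makes at most three products, then $S\ge\frac32kn-O(\omega)$.

The first $k$ iterations may use any number of products. FaFLSQR stores $k(m+n)+O(m+n)$ numbers, so it attains (b) when $m\le n$.

Proposition 1(c) shows that the two sets cannot be counted separately. Instead, we first show that small storage leaves a large set $\mathcal F$ of matrices that the program cannot distinguish. We then show that three products force a linear relation on $\mathcal F$, and that this relation makes $\mathcal F$ small.

### 3.3. Matrices with the same stored data

**Lemma 3.** Assume the hypotheses of Theorem 1(b) or (c). After renumbering the coordinates, there are a set $\mathcal F$ of matrices and a map $A\mapsto Z(A)=\begin{bmatrix}I_k\\N(A)\end{bmatrix}$ on $\mathcal F$, with $AZ(A)$ of full column rank, such that the following hold.

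(i) $\dim\mathcal F\ge D+kn-S-O(\omega)$.

(ii) One straight-line program computes $N(A)$ for all $A\in\mathcal F$ with at most $3k$ products.

(iii) Let $T(A)$ be the matrix $T$ formed from $A$ and $Z(A)$. There are fixed vectors $s,v$, fixed matrices $C_{ji}$, and fixed choices $A^{[j]}\in\{A,A^T\}$ such that the recurrence

$$y_0=\psi,\qquad q_j=\sum_{i<j}C_{ji}y_i,\quad y_j=A^{[j]}q_j\quad(j=1,2,3),\qquad J(A)\psi=\sum_{i=0}^3C_{4i}y_i\tag{4}$$

satisfies $\psi^TJ(A)\psi=\psi^TT(A)\psi$ for all $A\in\mathcal F$ and all $\psi\perp s,v$.

*Proof.* By section 2.3 and Lemma 2, we may fix $b$ and work on a product $\Omega\times\Omega'$ of open sets on which the program is straight-line and $s_0,\dots,s_{k+1}$ have no zero entries. Here $(A,w_1,\dots,w_k)\in\Omega$ and $w_{k+1}\in\Omega'$. After renumbering and shrinking $\Omega$, the top $k\times k$ block of $Z_k$ is nonsingular.

The matrix $Z_k^TH\operatorname{diag}(s_k)$ has rank $k$. We can thus choose trial weights $\hat w_1,\dots,\hat w_k\in\Omega'$ such that, with $\hat z_i=\operatorname{diag}(s_k)\hat w_i$, the matrix $Z_k^TH[\hat z_1,\dots,\hat z_k]$ is nonsingular at a point of $\Omega$. Shrink $\Omega$ so that this holds throughout.

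To each point of $\Omega$ attach a record with two parts:

1. the list $\sigma$, the vectors $x_k$ and $s_k$, and the step lengths $\gamma(\hat w_1),\dots,\gamma(\hat w_k)$;
2. the results of the three products for the weight $\hat w_1$, and the factor $\eta\ne0$ in the corresponding output $v=\eta s_{k+1}$.

The record has $S+O(m+n)$ entries. It is therefore constant on a set $\mathcal G\subset\Omega$ of dimension at least $D+kn-S-O(m+n)$. Let $\mathcal F$ be the set of matrices $A$ that occur in $\mathcal G$.

For $A\in\mathcal F$, run iteration $k+1$ from $\sigma$ once for each trial weight. By (2), this gives

$$(I-\Pi)\hat z_i=\hat z_i-\frac{x_{k+1}(\hat w_i)-x_k}{\gamma(\hat w_i)},\qquad i=1,\dots,k.$$

These vectors form a basis of $\mathcal Z_k$. Normalizing its top block defines $Z(A)$ and proves (ii).

In particular, $A$ determines $\mathcal Z_k$ on $\mathcal G$, which leaves at most $k^2$ parameters for $Z_k$. The pair $(A,Z_k)$ determines the weights through $z_j=W_js_{j-1}$. Hence $\dim\mathcal F\ge\dim\mathcal G-k^2$, which is (i).

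For (iii), put $s=s_k$. Differentiate iteration $k+1$ with respect to its weight at $\hat w_1$, in the direction $\operatorname{diag}(s)^{-1}\psi$, so that $\dot z=\psi$. Each scalar operation becomes a linear operation whose coefficients depend only on the values of the program variables. These values are determined by the record, so they are constant on $\mathcal G$. Each product $y=A^{[j]}q$ becomes $\dot y=A^{[j]}\dot q$. Thus $\dot v$ has the form (4). On the other hand, (2) gives

$$\dot v=-\eta\gamma T\psi-\eta\dot\gamma\,Tz+\dot\eta\,s_{k+1}.$$

The last two terms lie in $\operatorname{span}\{s,v\}$. Dividing by the constant $-\eta\gamma$ proves (iii). ∎

*Proof of Theorem 1(a).* Use only the first part of the record. The argument for (i) then applies with any number of products, and $\dim\mathcal F\le D$. ∎

### 3.4. A relation forced by three products

Let $F$ consist of the first $k$ columns of $I_n$, and put $X=AF$. In the general case, let $B$ be $A$ without its first $k$ columns. In the symmetric case, remove the first $k$ rows as well. Primes mark quantities that belong to a second matrix $A'$.

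**Lemma 4.** There are fixed matrices $R_1,R_2,R_3\in\mathbb R^{n\times m}$ with the following property. For every $A\in\mathcal F$ there is a matrix $E$, with $n$ rows and $O(k)$ columns, such that every $A'\in\mathcal F$ with $B'=B$ satisfies

$$\operatorname{range}\bigl(H'Z(A')\bigr)\subset\operatorname{range}[E,\ R_1X',\ R_2X',\ R_3X'].\tag{5}$$

*Proof.* Put $\Delta=A'-A$. In the general case $\Delta=(X'-X)F^T$. Thus $\Delta q=0$ if $F^Tq=0$, and $\Delta^Tq=0$ if $X^Tq=X'^Tq=0$. In the symmetric case, $\Delta q=0$ if $F^Tq=X^Tq=X'^Tq=0$, and $g^T\Delta q=0$ if $F^Tq=F^Tg=0$. In both cases, therefore, a scalar $g^T\Delta q$ can be made to vanish by linear conditions on $g$ and $q$ that do not involve $X'$.

Define the adjoint vectors of (4) for the matrix $A$ by

$$g_j=C_{4j}^T\psi+\sum_{i=j+1}^3C_{ij}^T(A^{[i]})^Tg_i,\qquad j=3,2,1.$$

Subtracting the recurrences for $A'$ and $A$ gives

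$$y_j'-y_j=\Delta^{[j]}q_j'+A^{[j]}\sum_{1\le i<j}C_{ji}(y_i'-y_i).$$

Multiplying by $g_j^T$ and summing over $j$, we obtain

$$\psi^T\bigl(J(A')-J(A)\bigr)\psi=\sum_{j=1}^3g_j^T\Delta^{[j]}q_j'.\tag{6}$$

Now require that $\psi$ be orthogonal to $s$, $v$ and the columns of $HZ(A)$. Also impose the sufficient conditions from the first paragraph for

$$\Delta\psi=0,\qquad\Delta^{[1]}q_1=0,\qquad g_2^T\Delta^{[2]}q_2=0,\qquad g_3^T\Delta^{[3]}=0.$$

These are $O(k)$ linear conditions on $\psi$. The matrix $X'$ can enter only through $X'^Tq_1=0$, $X'^Tg_3=0$ and $X'^T\psi=0$. The vectors $q_1=C_{10}\psi$ and $g_3=C_{43}^T\psi$ have fixed coefficient matrices. So the conditions say that $\psi$ is orthogonal to the right-hand side of (5), where $E$ depends only on $A$. The matrices $R_1,R_2,R_3$ are $C_{10}^T,C_{43},I$, each replaced by zero if its condition is not needed.

For such $\psi$ we have $q_1'=q_1$ and $y_1'=y_1$, hence $q_2'=q_2$. All three terms in (6) vanish. By Lemma 3(iii) and (3),

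$$\psi^TT(A')\psi=\psi^TT(A)\psi=\|A\psi\|^2=\|A'\psi\|^2.$$

Applying (3) to $A'$ gives $\psi\perp\operatorname{range}(H'Z(A'))$, which proves (5). ∎

### 3.5. Proof of Theorem 1(b) and (c)

The matrix $E$ has $O(kn)$ entries, which is the order of the bound to be proved. We therefore share one $E$ among many matrices.

Put $\ell=\lceil\sqrt{n/k}\,\rceil$ and $h=\ell k$, so that $kh\le h^2\le4kn$. Let $D_0$ be the dimension of the space of blocks $B$. Let $\mathcal F_\ell$ be the set of tuples $(A_1,\dots,A_\ell)\in\mathcal F^\ell$ with a common block $B$.

The map $A\mapsto B$ on $\mathcal F$ has fibers of some dimension $d$ over a set of dimension $\dim\mathcal F-d\le D_0$. Hence $\dim\mathcal F_\ell\ge\dim\mathcal F+(\ell-1)d$, and so

$$\dim\mathcal F_\ell-D_0\ge\ell\,(\dim\mathcal F-D_0).\tag{7}$$

For a tuple in $\mathcal F_\ell$, put

$$\mathbf X=[A_1F,\dots,A_\ell F],\qquad\mathbf N=[N(A_1),\dots,N(A_\ell)],\qquad\mathbf U=B\mathbf N,\qquad\mathbf Y=\mathbf X+\mathbf U.$$

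In the symmetric case, omit the first $k$ rows in the definition of $\mathbf X$. Then $\mathbf Y$ consists of the blocks $A_iZ(A_i)$, without their first $k$ rows in the symmetric case.

Apply Lemma 4 with $A=A_1$ and $A'=A_i$, and take the last $n-k$ rows. This gives

$$B^T\mathbf Y=\mathbf C(\mathbf X,\theta),\tag{8}$$

where $\mathbf C$ is a fixed polynomial map, and $\theta$ lists $E$ and the coefficients of the linear combinations in (5). In the symmetric case, $\theta$ also lists the first $k$ rows of all $A_iF$ and $A_iZ(A_i)$. These account for the contribution of the lower left block of $A_i$ to $A_i^2Z(A_i)$. In both cases $\theta$ has $O(kn)$ entries.

Fix $(\mathbf X,\mathbf U,\theta)$. This fixes $\mathbf Y$ and $\mathbf C$, and the tuple is then determined by $B$. Let $r=\operatorname{rank}\mathbf Y$. Consider the program with input $B$ that multiplies $r$ independent columns of $\mathbf Y$ by $B^T$, computes $\mathbf N$ by Lemma 3(ii), and multiplies $\mathbf N$ by $B$. A product with $A_i$ or $A_i^T$ costs one product with $B$ or $B^T$, so the program makes at most $5h$ products.

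The first $r$ results are prescribed by (8), and the last $h$ results are the columns of $\mathbf U$. By Lemma 1(ii), the possible blocks $B$ form a set of dimension at most

$$D_0-rn-\tau m+O(kn).\tag{9}$$

Here $\tau=\operatorname{rank}\mathbf U$ in the general case, and $\tau=\operatorname{rank}[\mathbf C,\mathbf U]-\operatorname{rank}\mathbf C$ in the symmetric case. The difference between the sizes of $A$ and $B$ contributes at most $2kh$ to the error term.

It remains to count the pairs $(\mathbf X,\mathbf U)$ for given $\theta$, $r$ and $\tau$. The $m\times h$ matrices of rank at most $\rho\le2h$ form a set of dimension at most $\rho m+O(h^2)$.

*General case.* The pair $(\mathbf Y,\mathbf U)$ determines $(\mathbf X,\mathbf U)$ and has at most $(r+\tau)m+O(kn)$ parameters. Adding (9) and the length of $\theta$ gives

$$\dim\mathcal F_\ell\le D_0+\max_{0\le r\le h}r(m-n)+O(kn)=D_0+h(m-\mu)+O(kn).$$

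Since $D=D_0+km$ and $kn/\ell\le\omega$, inequality (7) yields $\dim\mathcal F\le D-k\mu+O(\omega)$. Together with Lemma 3(i), this proves (b).

*Symmetric case.* We count in two ways. First, $\operatorname{rank}\mathbf C\le r$ by (8), so $\operatorname{rank}\mathbf U\le r+\tau$. Hence $(\mathbf Y,\mathbf U)$ has at most $(2r+\tau)n+O(kn)$ parameters.

Second, $\mathbf X$ has at most $hn$ parameters and determines $\mathbf C$. The matrix $\mathbf U$ equals $\mathbf C\Phi$ plus a matrix of rank $\tau$, for some $\Phi\in\mathbb R^{h\times h}$. This gives at most $(h+\tau)n+O(kn)$ parameters.

Adding (9) and the length of $\theta$ to the smaller count gives

$$\dim\mathcal F_\ell\le D_0+n\max_{0\le r\le h}\min(r,h-r)+O(kn)\le D_0+\tfrac12hn+O(kn).$$

Since $D=D_0+kn-k(k-1)/2$, inequality (7) yields $\dim\mathcal F\le D-\frac12kn+O(\omega)$. Together with Lemma 3(i), this proves (c). ∎

## 4. Sparsity-promoting weights

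The experiments in [11] use

$$W_1=I,\qquad W_{j+1}=\operatorname{diag}\bigl(\max(|x_j|,\mathrm{tol})\bigr),\qquad\mathrm{tol}>0.\tag{10}$$

These weights are determined by $A$ and $b$, so Theorem 1 does not cover a program designed for them alone. In this section an implementation receives no weights, and iteration $j$ has to return only $x_j$. The rest of the model is unchanged.

**Theorem 2.** Let the weights be given by (10).

(a) Two products per iteration and storage $kn+O(n+k^2)$ suffice.

(b) Let $p\ge1$ be an integer, and assume

$$t=\left\lfloor\frac{k-3}{2p+4}\right\rfloor\ge1,\qquad m\ge2k,\qquad n\ge4k^2.$$

There is a nonempty open set of problems $(A,b)$ on which every correct implementation that makes at most $pt$ products in iterations $k+1,\dots,k+t$ has

$$S\ge\frac t2\min(m,\,n-2k^2)-6n.$$

For fixed $p$, $m\ge n$ and $1\ll k\ll\sqrt n$, the lower bound is about $k/(4p+8)$ vectors.

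### 4.1. One stored set

From now on, $X=[x_1,\dots,x_k]$. By (2), the iterates $x_1,\dots,x_j$ form a basis of $\mathcal Z_j$. Thus

$$z_j=\sum_{i\le j}g_{ij}x_i,\qquad g_{jj}\ne0.$$

*Proof of Theorem 2(a).* Keep $X$, $s_k$, $\Gamma$ and the coefficients $g_{ij}$. These determine each $z_j$ and $W_j$ for $j\le k$, hence $s_{j-1}=W_j^{-1}z_j$ and $Hx_j=s_0-s_j$. So $Z$ and $HZ$ can be recovered without products, in $O(k^2n)$ operations. Now use the second implementation in Proposition 1(a), which works for any $m$. The new coefficients follow from $z_{k+1}=Zc+(x_{k+1}-x_k)/\gamma$. ∎

### 4.2. Necessity of growing storage

Put $K=k+t$, $u=2p+4$ and $\nu=(p+2)t\le k/2$. Define the disjoint sets

$$I_i=\{i,\ i+u,\ \dots,\ i+(t-1)u\}\subset\{1,\dots,k-3\},\qquad i=1,\dots,u.$$

**Lemma 5.** Under the assumptions of Theorem 2(b), there is a nonempty open set of problems on which $s_0,\dots,s_K\ne0$, all entries of $x_1,\dots,x_K$ exceed $\mathrm{tol}$, and each $t\times t$ matrix $(g_{lj})_{l\in I_i,\ k<j\le K}$ is nonsingular.

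The proof is in the appendix. On this set $s_0=g_{11}x_1$. If $\xi\in\mathbb R^k$ is a row of $X$, then $\xi$ is positive, and the corresponding entry of $s_j$ is

$$\varphi_j(\xi)=\frac1{\xi_j}\sum_{i\le j+1}g_{i,j+1}\xi_i,\qquad1\le j<k.\tag{11}$$

Put $\varphi=(\varphi_1,\dots,\varphi_{k-1},0)^T$. Its Jacobian has rank $k-1$ everywhere, because $\varphi_j$ depends only on $\xi_1,\dots,\xi_{j+1}$ and $\partial\varphi_j/\partial\xi_{j+1}\ne0$.

Call a subspace $\mathcal A\subset\mathbb R^k$ *admissible* if $\dim\mathcal A\le\nu$ and $\mathcal A$ projects onto each coordinate subspace $\mathbb R^{I_i}$. Call a positive vector $\xi$ *exceptional* for $\mathcal A$ if the Jacobian of

$$\xi\mapsto\bigl(a^T\xi,\ a^T\varphi(\xi)\bigr)_{a\in\mathcal A}$$

has rank less than $\dim\mathcal A+t/2$ at $\xi$.

**Lemma 6.** For any coefficients with $g_{jj}\ne0$ and any admissible $\mathcal A$, the exceptional vectors form a set of dimension at most $k-1$.

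*Proof.* The Jacobian is rational in $\xi$, so it suffices to find one vector that is not exceptional. The sets $I_i$ are disjoint, so one of them, say $I$, satisfies $\dim(\mathcal A\cap\mathbb R^I)\le\nu/u=t/2$.

If $j\in I$, then $j+1\notin I$ and $g_{j+1,j+1}\ne0$. We can thus choose positive entries $\xi_i$, $i\notin I$, such that

$$\zeta_j=\sum_{i\le j+1,\ i\notin I}g_{i,j+1}\xi_i\ne0\qquad\text{for all }j\in I.$$

Set $\xi_j=\varepsilon$ for $j\in I$. As $\varepsilon\to0^+$,

$$\varepsilon^2\nabla(a^T\varphi)\to-\sum_{j\in I}a_j\zeta_je_j.$$

These limits fill $\mathbb R^I$ as $a$ ranges over $\mathcal A$. For small $\varepsilon$, the rank is therefore at least $\dim(\mathcal A+\mathbb R^I)\ge\dim\mathcal A+t/2$. ∎

*Proof of Theorem 2(b).* Within the set of Lemma 5, fix $b$ and an open set of matrices on which the implementation is straight-line.

*Step 1: few rows are exceptional.* Fix $X$ and the coefficients $g_{ij}$ with $j\le k$. By (11), they determine $A^T[b,Y]$, where $Y=A[x_1,\dots,x_{k-1}]$. The matrix $[b,Y]$ has rank $k$, since $s_{k-1}\ne0$. Choosing $Y$ first and then the remaining part of $A$, we see that the possible matrices $A$ form a set of dimension at most

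$$m(k-1)+(m-k)(n-k+1)=mn-kn+k(k-1).$$

The coefficients have $k(k+1)/2$ parameters, and a subspace of $\mathbb R^k$ has at most $k^2/4$. By Lemma 6, a matrix $X$ with $2k^2$ exceptional rows has at most $kn-2k^2$ parameters. The sum of these four counts is less than $mn$. After removing a set of lower dimension, we may thus assume that $X$ has fewer than $2k^2$ exceptional rows for every admissible $\mathcal A$.

*Step 2: a large set with one transcript.* The list $\sigma$, the vectors $s_0,x_k,s_k$, and the coefficients $g_{ij}$ with $j\le K$ have at most $c=S+3n+2k^2$ entries in total. They are constant on a set $\mathcal F$ of dimension at least $mn-c$.

On $\mathcal F$, consider the following program. It runs iterations $k+1,\dots,K$ from $\sigma$. It computes $s_j=s_0-Hx_j$ for $k<j<K$, which gives $z_{k+1},\dots,z_K$. It then multiplies by $A$ the vectors

$$z_j-\sum_{i=k+1}^jg_{ij}x_i=X(g_{1j},\dots,g_{kj})^T,\qquad k<j\le K.\tag{12}$$

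Finally, it multiplies by $A^T$ every result of a product with $A$ for which it has not yet done so. It makes at most $\nu$ products of each kind. By Lemma 1(i), some transcript has an affine space $L$ with

$$\dim(\mathcal F\cap L)\ge\dim L-S-3n-2k^2.\tag{13}$$

Let $\mathcal Q$ and $\mathcal P$ be the spans of the vectors that this transcript multiplies by $A$ and by $A^T$. Denote their dimensions by $\alpha,\alpha'\le\nu$. Then $A\mathcal Q\subset\mathcal P$ and $\dim L=(m-\alpha')(n-\alpha)$.

*Step 3: an upper bound for the same set.* For $A\in\mathcal F\cap L$, define

$$\mathcal A=\{a:Xa\in\mathcal Q\}\subset\mathcal A'=\{a:AXa\in\mathcal P\}.$$

Let their dimensions be $d\le d'\le\nu$, and put $\kappa=d'-d$. By (12) and Lemma 5, $\mathcal A$ is admissible.

Fix $\mathcal A$, $\mathcal A'$ and the linear maps $X:\mathcal A\to\mathcal Q$ and $AX:\mathcal A'\to\mathcal P$. This takes at most $k^2/2+2\nu^2\le k^2$ parameters. The transcript then determines $HXa$ for $a\in\mathcal A'$. Since $Hx_j=s_0-s_j$, each row $\xi$ of $X$ has prescribed values $a^T\xi$ for $a\in\mathcal A$ and $a^T\varphi(\xi)$ for $a\in\mathcal A'$.

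These equations have Jacobian rank at least $d'-1$ everywhere, and at least $d+t/2$ at vectors that are not exceptional. By the implicit function theorem and Step 1, $X$ ranges over a set of dimension at most

$$n(k-d'+1)-(n-2k^2)\max(t/2-\kappa,\,0).$$

The matrix $AX$ has at most $m(k-d')$ further parameters. Given $X$ and $AX$, we know $A$ on $\mathcal Q+\operatorname{range}X$. By (11), we also know $A^T$ on $\mathcal P+\operatorname{range}(AX)$. The number of parameters left for $A$ is at most

$$(m-\alpha'-k+d')(n-\alpha-k+d)\le\dim L-(k-d)m-(k-d')n+2k^2.$$

The sum of all these counts is at most

$$\dim L+n+3k^2-\kappa m-(n-2k^2)\max(t/2-\kappa,\,0).$$

Maximizing over $\kappa\ge0$ gives

$$\dim(\mathcal F\cap L)\le\dim L+n+3k^2-\frac t2\min(m,\,n-2k^2).$$

Comparison with (13) finishes the proof, since $4n+5k^2\le6n$. ∎

## 5. Conclusions

For square and underdetermined problems with arbitrary diagonal preconditioners, the storage of FaFLSQR is optimal up to $O(\omega)$ in the model of section 2.2. For general matrices, removing its second set of vectors requires twice as many products, and no number of products removes the first set. Symmetry creates an intermediate case, in which three products reduce the optimal storage to one and a half sets. The standard sparsity weights allow one set with two products, but they do not allow a short recurrence.

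We have not determined the constant for symmetric matrices with two products, or the sharp constant for the weights (10). All bounds concern exact reproduction of the iterates. They do not restrict truncated or sketched methods, or solvers designed for a special class such as Toeplitz matrices. We make no claim about the floating-point stability of the implementations in Proposition 1 and Theorem 2(a).

## 6. Appendix

*Proof of Lemma 1.* As in [4], we track the part of the matrix that the products have not revealed. Omit every product whose vector is a combination of earlier vectors of the same kind, since its result is already known. This splits the matrices into finitely many cases, which we treat separately.

After $\alpha$ products with $B$ and $\alpha'$ with $B^T$, the consistent matrices form an affine space of dimension $(m-\alpha')(n-\alpha)$. In the symmetric case, the dimension after $\alpha$ products is $(n-\alpha)(n-\alpha+1)/2$. The next result ranges over an affine space whose dimension equals the drop in this number. Call this drop the *freedom* of the product. It is at least $m-\nu$ for a product with $B$, and at least $n-\nu$ for one with $B^T$.

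The freedoms sum to $D-\dim L$. Each multiplied vector is determined by the earlier results, so the transcripts form a set of dimension at most $D-\dim L$. Applying section 2.3 to the map from matrices to transcripts proves (i).

In (ii), the first $r$ results are fixed, which removes at least $r(n-\nu)$ parameters. Let $\mathcal V$ be the span of the results of the products with $B$ made so far. The number $\dim(\mathcal U+\mathcal V)-\dim\mathcal V$ equals $\tau$ after the first $r$ products, and it is zero at the end. A product lowers it by at most one, and only if its result lies in the current space $\mathcal U+\mathcal V$.

This space is determined by the earlier results and has dimension at most $\nu$. So at least $\tau$ further results have at most $\nu$ parameters each, in place of at least $m-\nu$. There are finitely many choices for their positions. The dimension is thus at most $D-r(n-\nu)-\tau(m-2\nu)$. If the set is nonempty, then $r,\tau\le\nu$, and the claim follows. ∎

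*Proof of Lemma 2.* The entries are rational functions of the input, so one example suffices. Take unit weights, a diagonal $m\times n$ matrix with $\mu$ distinct positive diagonal entries, and $b=(1,\dots,1)^T$. Then (1) is CGLS, and $s_j\ne0$ for $j<\mu$.

For an orthogonal matrix $Q$, replace $A$ by $AQ$. In the symmetric case, replace $(A,b)$ by $(Q^TAQ,Q^Tb)$ instead. Each $s_j$ becomes $Q^Ts_j$, and for a suitable $Q$ none of these vectors has a zero entry. ∎

*Proof of Lemma 5.* The conditions are open, so one example suffices. We construct the vectors first and the problem afterwards. Write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones.

Choose $s_0$ with all entries greater than $\mathrm{tol}$. Given $s_0,\dots,s_{j-1}$, put $z_1=s_0$ and $z_j=x_{j-1}\circ s_{j-1}$ for $j>1$. With $\delta_i=s_{i-1}-s_i$ and $\lambda_i=s_{i-1}^Tz_i>0$, define

$$\beta_{ij}=\frac{\delta_i^Tz_j}{\lambda_i}\quad(i<j),\qquad d_j=z_j-\sum_{i<j}\beta_{ij}d_i,\qquad x_j=x_{j-1}+d_j.$$

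Next choose a nonzero $s_j\in\mathcal Z_j^\perp$. Since $x_{j+1}\to x_j$ as $s_j\to0$, every sufficiently small choice keeps the entries of $x_{j+1}$ above $\mathrm{tol}$. We impose three further requirements. Each excludes only a subset of lower dimension in $\mathcal Z_j^\perp$. Note that $n>5K$.

1. *For $0\le j\le k-2$, every combination of $\mathbf 1,s_0,\dots,s_j$ with a nonzero coefficient of $s_j$ has at least $3K$ nonzero entries.* The excluded vectors $s_j$ lie in finitely many subspaces of dimension at most $4K<n-j$.

2. *For $k-1\le j\le K-2$, we have $x_{j+1}\circ a\notin\mathcal Z_{j+1}$ for all nonzero $a\in\operatorname{span}\{s_0,\dots,s_{k-2}\}$.* Otherwise $x_{j+1}\circ(a-\rho\mathbf 1)=y$ for some $\rho\in\mathbb R$ and $y\in\mathcal Z_j$. By requirement 1, at least $3K$ entries of $x_{j+1}$ are then determined by $(a,\rho,y)$, which has fewer than $2K$ parameters. So $x_{j+1}$ lies in a set of dimension less than $n-K$. The map $s_j\mapsto x_{j+1}$ is injective, because $x_{j+1}\equiv W_{j+1}s_j$ modulo $\mathcal Z_j$ and $W_{j+1}\mathcal Z_j^\perp\cap\mathcal Z_j=\{0\}$. The excluded vectors $s_j$ thus also form a set of dimension less than $n-K$.

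3. *For $k\le j<K$ and each $i$, the column $(g_{l,j+1})_{l\in I_i}$ is not in the span of the columns $(g_{lj'})_{l\in I_i}$ with $k<j'\le j$.* By requirements 1 and 2, the linear functionals $s_j\mapsto\beta_{l,j+1}=(x_j\circ\delta_l)^Ts_j/\lambda_l$, $l\le k-2$, are independent on $\mathcal Z_j^\perp$. Since $g_{l,j+1}=\beta_{l,j+1}-\beta_{l+1,j+1}$, the map $s_j\mapsto(g_{l,j+1})_{l\le k-3}$ is linear and onto. So only finitely many proper subspaces are excluded.

Requirement 3 makes the matrices in the lemma nonsingular. It remains to find $A$ and $b$.

The choice $s_i\perp\mathcal Z_i$ gives $\delta_i^Td_j=0$ for $j<i$ and $\delta_i^Td_i=\lambda_i$. Induction on $j$, using the definition of $\beta_{ij}$, gives $\delta_i^Td_j=0$ for $j>i$.

Let the first $K$ rows of $A$ be $\delta_i^T/\sqrt{\lambda_i}$, let row $K+1$ be $s_K^T$, and let the other rows be zero. This is possible because $m\ge K+1$. Put $b=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K},1,0,\dots,0)^T$. Then $A^Tb=s_0$ and $Hd_j=\delta_j$, so

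$$A^T(b-Ax_j)=s_j\perp\mathcal Z_j,\qquad j=1,\dots,K.$$

Thus $x_1,\dots,x_K$ are the iterates (1) for the weights (10). ∎
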